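# A short proof of convergence of approximate optimal guidance for mobile sensors estimating a 2D diffusion-advection process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng and Paley guide a team of mobile sensors by minimizing the integrated trace of the Kalman-Bucy covariance plus a mobility cost. Their main theorem states that finite-dimensional approximations recover the optimal cost in the limit, and that the guidance they produce is asymptotically optimal for the exact problem. This paper gives a short proof in their setting: trace-class noise covariances, output kernels continuous in location, strongly convergent semigroups, and approximate data that converge along every continuous sensor path. The error covariance never exceeds the covariance of the unobserved process, which does not depend on the sensors. One Gronwall estimate therefore controls the approximation error for all paths in a bounded set, and the theorem follows from one chain of inequalities. No approximation theorem for Riccati equations is invoked. Neither compactness of the set of guidance functions nor convergence of the adjoint semigroups is needed.

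*Key words:* Infinite-dimensional systems; Kalman-Bucy filter; Riccati equations; Mobile sensors.

## 1 Introduction

A few vehicles carrying sensors can track a pollutant that spreads over a large region, provided their routes are well chosen. The pollutant obeys a partial differential equation, whereas the routes are computed from a model with finitely many states. One therefore needs to know that a route optimized for a fine model is nearly optimal for the process itself.

For prescribed sensors, the issue is the approximation of an operator Riccati equation. Germani, Jetto, and Piccioni [6] prove Hilbert-Schmidt convergence of Galerkin approximations. Burns and Rautenberg [3] prove well-posedness and convergence in the Schatten classes. Aalto [1] bounds the discretization error of a discrete-time filter.

For stationary devices whose locations are optimized, convergence of the optimal cost is proved by Morris [7] for actuators, by Zhang and Morris [9] for sensors, and by Wu, Jacob, and Elbern [8] on a finite horizon. These proofs combine convergence of the Riccati solutions, continuity in the location, and compactness of the set of locations.

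For mobile sensors, Burns and Rautenberg [2] prove that optimal trajectories exist. Cheng and Paley [5] add a mobility cost and obtain the convergence theorem considered here, [5, Theorem 4.2]; they treat the dual control problem in [4]. Their proof imports the approximation theorem of [3] and establishes continuity of the total cost in the guidance. For each of the two limits, it then uses the Arzelà-Ascoli, Dini, and Moore-Osgood theorems.

This paper estimates the error directly. Let $\Gamma(t)$ be the covariance of the process when nothing is measured. Every error covariance satisfies $0\le\Pi(t)\le\Gamma(t)$. Hence the error of the approximate semigroup need only be tested on $\Gamma$ and on the noise covariances, none of which involves the sensors. The resulting bound is uniform from the start, and the mobility cost cancels from the comparison.

The ingredients are known. The bound $\Pi\le\Gamma$ is classical. The closest precedent we know for our use of it is [1, Lemma 3.2], where the state covariance controls a projection error in discrete time. That strong convergence improves to trace-norm convergence on a fixed trace-class operator is standard (see [8, Lemma 3.4]). So are Gronwall estimates for Riccati equations and the passage from uniformly close costs to close minima.

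Combining them gives three things. First, we obtain a proof of [5, Theorem 4.2] whose only imported result on Riccati equations is the well-posedness needed to define the cost. The conventions that [5] leaves implicit are listed in Remark 2.4. Second, the proof covers square-integrable guidance as well as the compact class used in [5]. Third, it avoids the monotonicity assertion behind the use of Dini's theorem in [5], which can fail.

Section 2 describes the model and states the error estimate. Section 3 poses the guidance problem, and Section 4 states the convergence theorem. Section 5 gives two examples, and Section 6 concludes. The proofs are in the appendices.

## 2 Background

### 2.1 Notation and terminology

Let $\mathcal H$ be a separable Hilbert space and $\mathcal L(\mathcal H)$ the space of its bounded operators. The adjoint is marked by $\star$, and an optimal variable by $*$. The trace class is $\mathcal J_1$, with norm $\|\cdot\|_1$. Put $(u\circ v)\phi=\langle v,\phi\rangle u$. We use
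$$\|u\circ v\|_1=\|u\|\|v\|,\qquad \|X\|\le\|X\|_1,\qquad \|AXB\|_1\le\|A\|\|X\|_1\|B\|.$$
Nonnegative operators are understood to be self-adjoint. Time ranges over $[0,t_f]$, and $\|\cdot\|_\infty$ is the essential supremum in time of the operator norm. A *sensor path* is any element of $C([0,t_f];\mathbb R^n)$, with the supremum norm. Assumptions (A1)–(A12) are numbered as in [5].

### 2.2 Dynamics of the mobile sensors

A guidance function $p\in L^2([0,t_f];\mathbb R^m)$ steers the joint state of $m_s$ sensors through $\dot\zeta=\alpha\zeta+\beta p$, $\zeta(0)=\zeta_0$. The resulting path is
$$\zeta_p(t)=e^{\alpha t}\zeta_0+\int_0^te^{\alpha(t-s)}\beta p(s)\,ds.\tag{1}$$
Sensor $i$ is located at $M_i\zeta(t)\in\mathbb R^2$, where $M_i$ is a fixed matrix.

### 2.3 Abstract linear system

The process is $\dot{\mathcal Z}=\mathcal A\mathcal Z+w$ in $\mathcal H=L^2(\Omega)$. Here $\mathcal A=a\nabla^2-\mathbf v\cdot\nabla$, with Dirichlet conditions on a bounded planar domain $\Omega$. Our proofs use only that $\mathcal A$ generates a strongly continuous semigroup $S(t)$. The initial state has covariance $\Pi_0$, and the noise $w$ has covariance $Q(t)$.

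At location $x$, sensor $i$ measures $\langle C_i(x,t),\mathcal Z(t)\rangle$ with noise variance $\sigma_i^2>0$, where $C_i(x,t)\in\mathcal H$. A sensor path enters the filter through the nonnegative operator
$$G_\zeta(t)=\sum_{i=1}^{m_s}\sigma_i^{-2}\,C_i(M_i\zeta(t),t)\circ C_i(M_i\zeta(t),t),\tag{2}$$
written $\bar{\mathcal C}\bar{\mathcal C}^\star(t)$ in [5].

### 2.4 Kalman-Bucy filter

With $G=G_\zeta$, the error covariance solves
$$\Pi(t)=S(t)\Pi_0S^\star(t)+\int_0^tS(t-s)\,(Q-\Pi G\Pi)(s)\,S^\star(t-s)\,ds.\tag{3}$$
The data are subject to the following conditions.

- **(A1)** $\Pi_0\in\mathcal J_1$ and $\Pi_0\ge0$.
- **(A2)** $Q\in L^1([0,t_f];\mathcal J_1)$ and $Q(t)\ge0$.
- **(A3)** $G_\zeta\in L^\infty([0,t_f];\mathcal L(\mathcal H))$ for each sensor path $\zeta$.
- **(A4)** $\|C_i(x,t)-C_i(y,t)\|\le l(|x-y|)$ for all $i,x,y,t$, where $l$ is continuous and $l(0)=0$.

The next result makes the problem well defined.

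**Lemma 2.1** ([3, Theorem 3.6]). *Let $S$ be a strongly continuous semigroup on a separable Hilbert space, let (A1) and (A2) hold, and let $G\in L^\infty([0,t_f];\mathcal L(\mathcal H))$ be nonnegative. Then (3) has a unique solution in $C([0,t_f];\mathcal J_1)$, and this solution is nonnegative.*

The *uncertainty cost* of a path is $K(\zeta)=\int_0^{t_f}\operatorname{Tr}\Pi(t)\,dt$, where $G=G_\zeta$.

Let $\Gamma$ be the solution of (3) for $G=0$. Since $\Pi G\Pi\ge0$, equation (3) gives, for every nonnegative $G$,
$$0\le\Pi(t)\le\Gamma(t).\tag{4}$$

We also record a consequence of (A4). For two paths $\zeta,\xi$, put $\ell=\max_{i,t}l(|M_i\xi(t)-M_i\zeta(t)|)$. Each summand of (2) has norm at most $\|G_\zeta(t)\|$, so
$$\|G_\xi-G_\zeta\|_\infty\le\sum_i\frac{\ell}{\sigma_i}\Big(2\|G_\zeta\|_\infty^{1/2}+\frac{\ell}{\sigma_i}\Big).\tag{5}$$
Thus $\zeta\mapsto G_\zeta$ is continuous and is bounded on bounded sets.

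### 2.5 Finite-dimensional approximation

The $N$th approximate model consists of a strongly continuous semigroup $S_N$ on $\mathcal H$, covariances $\Pi_{0,N}$ and $Q_N$, and kernels $C_{i,N}$. In [5] these come from a finite-dimensional subspace $\mathcal H_N$ with orthogonal projection $P_N$. Define $G_{N,\zeta}$ by (2) with $C_{i,N}$ in place of $C_i$. With $G_N=G_{N,\zeta}$, the approximate covariance solves
$$\Pi_N(t)=S_N(t)\Pi_{0,N}S_N^\star(t)+\int_0^tS_N(t-s)\,(Q_N-\Pi_NG_N\Pi_N)(s)\,S_N^\star(t-s)\,ds.\tag{6}$$
Put $K_N(\zeta)=\int_0^{t_f}\operatorname{Tr}\Pi_N(t)\,dt$. In the assumptions below, limits are taken as $N\to\infty$.

- **(A0)** $\sup_t\|S(t)\phi-S_N(t)\phi\|\to0$ for each $\phi\in\mathcal H$.
- **(A5)** $\Pi_0$ and all $\Pi_{0,N}$ satisfy (A1), and $\|\Pi_0-\Pi_{0,N}\|_1\to0$.
- **(A6)** $Q$ and all $Q_N$ satisfy (A2), and $\int_0^{t_f}\|Q-Q_N\|_1\,dt\to0$.
- **(A7)** $G_\zeta$ and all $G_{N,\zeta}$ satisfy (A3), and $\|G_\zeta-G_{N,\zeta}\|_\infty\to0$ for each sensor path $\zeta$.
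- **(A8)** The kernels $C_{i,N}$ satisfy (A4) with a modulus $l_N$ that may depend on $N$.

The following estimate is the core of the paper. It is proved in Appendix A.

**Theorem 2.2.** *Assume (A0), (A5), and (A6), and fix $c>0$. There are a constant $L$ and numbers $\delta_N\to0$ such that the solutions of (3) and (6) satisfy*
$$\sup_t\|\Pi(t)-\Pi_N(t)\|_1\le\delta_N+L\|G-G_N\|_\infty\tag{7}$$
*for all $N$ and all nonnegative $G,G_N\in L^\infty([0,t_f];\mathcal L(\mathcal H))$ with $\|G\|_\infty\le c$.*

Call the approximation *projected* if $S_N(t)$ leaves $\mathcal H_N$ invariant and
$$\Pi_{0,N}=P_N\Pi_0P_N,\qquad Q_N=P_NQP_N,\qquad C_{i,N}=P_NC_i.$$
The Galerkin scheme used in [5] is of this kind. Solving (6) in $\mathcal H_N$ and using uniqueness then shows that $\Pi_N=P_N\Pi_NP_N$. Since $G_N=P_NGP_N$, we get $\Pi_NG_N\Pi_N=\Pi_NG\Pi_N$. So for projected approximations we may take $G_N=G$ in (6), and the last term of (7) disappears.

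For other approximations, that term is handled by the next lemma, proved in Appendix B.

**Lemma 2.3.** *Under (A7), $\|G_\zeta-G_{N,\zeta}\|_\infty\to0$ uniformly on every bounded set of sensor paths.*

**Remark 2.4.** We have made three conventions of [5] explicit.

1. The Schatten exponent is $q=1$, as in the proof of [5, Lemma C.1]. This makes the trace cost finite.
2. Assumption (A0) is a hypothesis of [5, Theorem 2.6], on which the proof in [5] rests. That theorem also assumes convergence of the adjoints, which we omit.
3. The notation of [5] suppresses the path in (A3) and (A7). We impose them on each continuous path, since this is the domain of $K$ and $K_N$ in [5, Lemmas 2.5 and 2.7]. No uniformity in the path is assumed. For arbitrary kernels $C_{i,N}$, the convergence theorem would be false if (A7) were imposed only along admissible trajectories (Example 5.2).

## 3 Problem formulation

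The *mobility cost* is
$$J_{\rm m}(p)=\int_0^{t_f}\big[h(\zeta_p(t),t)+g(p(t),t)\big]\,dt+h_f(\zeta_p(t_f)),$$
and the guidance problem is
$$\underset{p\in\mathcal P}{\text{minimize}}\quad J(p)=K(\zeta_p)+J_{\rm m}(p).\tag{P}$$
Guidance takes values in a set $P\subset\mathbb R^m$, and we assume the following.

- **(A9)** $P$ is closed and convex.
- **(A10)** $h$, $g$, and $h_f$ are continuous and nonnegative, and each $g(\cdot,t)$ is convex.
- **(A11)** $g(p,t)\ge d_1|p|^2$ on $P\times[0,t_f]$ for some $d_1>0$.

Throughout, the admissible set $\mathcal P$ is nonempty. It is either $L^2([0,t_f];P)$ or the smaller class to which [5] restricts its convergence theorem:

- **(A12)** $\mathcal P$ consists of the $P$-valued functions that are bounded by $p_{\max}$ and Lipschitz with constant $a_{\max}$.

In both cases $\mathcal P$ contains a constant function $p_0$, and $J_{\rm m}(p_0)<\infty$.

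**Theorem 3.1** (cf. [5, Theorem 3.1]). *Under (A1)–(A4) and (A9)–(A11), the minimum in (P) is attained.*

For completeness, Appendix C proves this by the direct method, as in [5], using (7) for the continuity of $K$.

## 4 Solving optimal guidance using approximation

The problem solved in computation is
$$\underset{p\in\mathcal P}{\text{minimize}}\quad J_N(p)=K_N(\zeta_p)+J_{\rm m}(p).\tag{AP}$$

**Theorem 4.1** (cf. [5, Theorem 4.1]). *Under (A5)–(A11), the minimum in (AP) is attained for every $N$. The limits in (A5)–(A7) are not needed for this.*

We can now state the main result, which is proved in Appendix D. With the admissible set (A12), it is [5, Theorem 4.2].

**Theorem 4.2.** *Assume (A0) and (A4)–(A11). Let $\mathcal P$ be either the set in (A12) or $L^2([0,t_f];P)$. If $p^*$ solves (P) and $p_N^*$ solves (AP), then*
$$\lim_{N\to\infty}|J_N(p_N^*)-J(p^*)|=0,\qquad\lim_{N\to\infty}|J(p_N^*)-J(p^*)|=0.\tag{8}$$
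*For projected approximations, the limit in (A7) need not be assumed.*

**Remark 4.3.** In [5], $S_N(t)$ is first introduced as $P_NS(t)P_N$. This need not be a semigroup, although [5, Theorem 2.6] requires one. Our argument also covers this choice, for any continuous solution of (6). In Appendix A, replace $b$ by $b+1$ and apply Gronwall's inequality up to the first time at which $\|\Pi-\Pi_N\|_1=1$. If the right side of (7) is less than $1$, no such time exists, so (7) holds. Under (A12), this is all that is needed to obtain (8) for any minimizers $p_N^*$.

## 5 Examples

The two examples explain our departures from [5] and are not used in the proofs. Take one sensor, $\sigma_1=1$, $\mathbf v=0$, and $Q=Q_N=0$. Let $\{\phi_j\}$ be an orthonormal basis with $\mathcal A\phi_j=-\lambda_j\phi_j$. Set
$$\mathcal H_N=\operatorname{span}\{\phi_1,\dots,\phi_N\},\quad S_N(t)=e^{t\mathcal AP_N},\quad\Pi_0=u\circ u,\quad\Pi_{0,N}=P_N\Pi_0P_N.$$
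Then (A0), (A5), and (A6) hold. With $u_t=S(t)u$, substitution in (3) shows that
$$\Pi(t)=\frac{u_t\circ u_t}{1+\int_0^t\langle u_s,G(s)u_s\rangle\,ds}.\tag{9}$$
The same formula with $P_Nu$ and $G_N$ gives $\Pi_N$.

### 5.1 Monotonicity in the dimension

To apply Dini's theorem, [5, Appendix C] asserts that $K_N$ increases with $N$. This can fail, because an added mode may carry information about the others.

**Example 5.1.** Let $u=\phi_2+\phi_3$, $C_1=\kappa\phi_3$, and $C_{1,N}=P_NC_1$. By (9), $K_1=0$ and $K_2=\int_0^{t_f}e^{-2\lambda_2t}dt$, while $K_3\to0$ as $\kappa\to\infty$. For large $\kappa$, therefore, $K_1<K_2$ and $K_2>K_3$.

### 5.2 The paths in assumption (A7)

**Example 5.2.** Let $u=\phi_1$, $C_1=0$, and $t_f=2$. Take $\dot\zeta=p$, $\zeta_0=0$, $P=\mathbb R^2$, $g=|p|^2$, $h=h_f=0$, and (A12) with $p_{\max}=a_{\max}=1$. Then $J(p^*)=\int_0^2e^{-2\lambda_1t}dt$. Put $x_N=(1/N,0)$, $W_N=[1,1+N^{-2}]$, and
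$$C_{1,N}(x,t)=N\max\{1-N^2|x-x_N|,\,0\}\,\mathbf 1_{W_N}(t)\,\phi_1.$$
These kernels satisfy (A8).

Along a fixed Lipschitz path they vanish for all large $N$. Otherwise $|\zeta(1)-x_N|=O(N^{-2})$ along a subsequence, which forces $\zeta(1)=0$ and then contradicts $|x_N|=1/N$. So the limit in (A7) holds along every admissible trajectory.

However, the constant guidance $p\equiv x_N$ has mobility cost $2/N^2$, and along its path $N-1\le\|C_{1,N}\|\le N$ on $W_N$. By (9),
$$\limsup_{N\to\infty}J_N(p_N^*)\le\int_0^1e^{-2\lambda_1t}dt+\frac1{1+e^{-2\lambda_1}}\int_1^2e^{-2\lambda_1t}dt<J(p^*).$$

## 6 Conclusion

The covariance of the unobserved process dominates every error covariance. Under the assumptions of Section 2, the approximate uncertainty cost therefore converges uniformly on bounded sets of sensor paths. The convergence theorem of Cheng and Paley follows, both for their compact class of guidance functions and for square-integrable guidance.

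## Appendix A. Proof of Theorem 2.2

By (A0) and the uniform boundedness principle, some $\mu$ bounds all $\|S(t)\|$ and $\|S_N(t)\|$. Put
$$b=\mu^2\sup_N\Big(\operatorname{Tr}\Pi_{0,N}+\int_0^{t_f}\operatorname{Tr}Q_N\,ds\Big).$$
By (A5) and (A6), $b$ is finite and $\operatorname{Tr}\Gamma(t)\le b$. By (4) and its counterpart for (6), $b$ also bounds $\|\Pi(t)\|_1$ and $\|\Pi_N(t)\|_1$.

**The semigroup error.** Write $D_N=S-S_N$ and
$$\Delta_N(t)X=S(t)XS^\star(t)-S_N(t)XS_N^\star(t).$$
For nonnegative $X\in\mathcal J_1$, define
$$\rho_N(X)=2\mu\sup_t\big[\operatorname{Tr}X\cdot\operatorname{Tr}\big(D_N(t)XD_N^\star(t)\big)\big]^{1/2}.$$
This function is continuous in $X$, is at most $4\mu^2\operatorname{Tr}X$, and is *increasing in the operator order*.

By the spectral theorem, $X=\sum_jx_j\circ x_j$ with $\sum_j\|x_j\|^2=\operatorname{Tr}X$. Suppressing $t$, we have
$$\Delta_NX=\sum_j\big(D_Nx_j\circ Sx_j+S_Nx_j\circ D_Nx_j\big).$$
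The Cauchy-Schwarz inequality gives
$$\|\Delta_N(t)X\|_1\le2\mu\sum_j\|x_j\|\,\|D_N(t)x_j\|\le\rho_N(X).\tag{A.1}$$
Moreover, $\rho_N(X)\to0$ for each $X$, because $\sum_j\sup_t\|D_N(t)x_j\|^2\to0$ by (A0) and dominated convergence.

**The Riccati error.** Put $F=Q-\Pi G\Pi$, $F_N=Q_N-\Pi_NG_N\Pi_N$, and $e(t)=\|\Pi(t)-\Pi_N(t)\|_1$. Subtracting (6) from (3) gives
$$\begin{aligned}\Pi(t)-\Pi_N(t)={}&\Delta_N(t)\Pi_0+S_N(t)(\Pi_0-\Pi_{0,N})S_N^\star(t)\\&+\int_0^t\big[\Delta_N(t-s)F(s)+S_N(t-s)(F-F_N)(s)S_N^\star(t-s)\big]ds.\end{aligned}\tag{A.2}$$
The key step is that, by (4),
$$0\le\Pi G\Pi\le c\,\Pi^2\le bc\,\Pi\le bc\,\Gamma.$$
Hence (A.1) and the monotonicity of $\rho_N$ bound the first integrand without reference to the sensors:
$$\|\Delta_N(t-s)F(s)\|_1\le\rho_N(Q(s))+\rho_N(bc\,\Gamma(s)).$$
For the second integrand, the identity
$$\Pi G\Pi-\Pi_NG_N\Pi_N=(\Pi-\Pi_N)G\Pi+\Pi_NG(\Pi-\Pi_N)+\Pi_N(G-G_N)\Pi_N$$
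gives $\|F-F_N\|_1\le\|Q-Q_N\|_1+2bc\,e+b^2\|G-G_N\|_\infty$ almost everywhere.

Taking norms in (A.2), we obtain
$$e(t)\le r_N+\mu^2b^2t_f\|G-G_N\|_\infty+2\mu^2bc\int_0^te(s)\,ds,$$
where
$$r_N=\rho_N(\Pi_0)+\mu^2\|\Pi_0-\Pi_{0,N}\|_1+\int_0^{t_f}\big[\rho_N(Q)+\rho_N(bc\,\Gamma)+\mu^2\|Q-Q_N\|_1\big]ds.$$
The number $r_N$ does not depend on $G$ or $G_N$. It tends to zero by (A5), (A6), and dominated convergence. Gronwall's inequality now gives (7) with
$$\delta_N=r_N\exp(2\mu^2bc\,t_f),\qquad L=\mu^2b^2t_f\exp(2\mu^2bc\,t_f).\qquad\square$$

## Appendix B. Proof of Lemma 2.3

If the convergence is not uniform, there are $\varepsilon>0$, indices $N_k\to\infty$, and a bounded sequence of paths $\zeta_k$ such that each set
$$E_k=\{t:\|G_{\zeta_k}(t)-G_{N_k,\zeta_k}(t)\|>\varepsilon\}$$
has positive measure. We splice these paths into one.

Choose distinct times $t_k\in(0,t_f)$, with $t_k$ a density point of $E_k$. After passing to a subsequence, $t_k\to\bar t$ strictly monotonically and $\zeta_k(t_k)\to\bar x$. Choose disjoint closed intervals $I_k\subset[0,t_f]$ of positive length, centered at $t_k$, on which $|\zeta_k-\zeta_k(t_k)|\le1/k$. These intervals avoid $\bar t$ and accumulate only there.

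Set $\zeta=\zeta_k$ on $I_k$ and $\zeta(\bar t)=\bar x$. This function is continuous on the closed set $\{\bar t\}\cup\bigcup_kI_k$, so it extends to a sensor path. The operators in (2) depend only on the current time and state. Hence $\|G_\zeta(t)-G_{N_k,\zeta}(t)\|>\varepsilon$ on $E_k\cap I_k$, which has positive measure for every $k$. This contradicts (A7). $\square$

## Appendix C. Proof of Theorems 3.1 and 4.1

Apply Theorem 2.2 to the constant sequence $(S_N,\Pi_{0,N},Q_N)=(S,\Pi_0,Q)$, with $G=G_\zeta$ and $G_N=G_\xi$, and let $N\to\infty$. This gives $|K(\xi)-K(\zeta)|\le t_fL\|G_\xi-G_\zeta\|_\infty$, with $L$ independent of $\xi$. By (5), $K$ is continuous.

By (A11), a minimizing sequence $p_k$ for (P) is bounded in $L^2$, so we may assume that it converges weakly to some $p$. Both choices of $\mathcal P$ are convex and closed in $L^2$ by (A9). Hence $p\in\mathcal P$.

The integral operator in (1) is compact from $L^2$ to $C$, since it maps bounded sets to bounded equicontinuous sets. Thus $\zeta_{p_k}\to\zeta_p$ uniformly, and the terms of $J$ involving $K$, $h$, and $h_f$ converge. The functional $p\mapsto\int_0^{t_f}g(p(t),t)\,dt$ is convex and, by Fatou's lemma, lower semicontinuous on $L^2$. It is therefore weakly lower semicontinuous. So $J(p)\le\liminf_kJ(p_k)$, and $p$ solves (P).

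For fixed $N$, the approximate model itself satisfies (A1)–(A4), so the same argument solves (AP). $\square$

## Appendix D. Proof of Theorem 4.2

Let $B$ consist of the paths steered by $p^*$ and by all the $p_N^*$. Under (A12), $B$ is bounded by (1). For square-integrable guidance, (A11) and optimality give
$$d_1\|p_N^*\|_{L^2}^2\le J_N(p_0)\le b\,t_f+J_{\rm m}(p_0),$$
with $b$ as in Appendix A. The same bound holds for $p^*$, so $B$ is again bounded.

By (5), some $c>0$ bounds $\|G_\zeta\|_\infty$ on $B$. Theorem 2.2 and Lemma 2.3 give
$$\varepsilon_N:=\sup_{\zeta\in B}|K(\zeta)-K_N(\zeta)|\le t_f\Big(\delta_N+L\sup_{\zeta\in B}\|G_\zeta-G_{N,\zeta}\|_\infty\Big)\longrightarrow0.$$
For projected approximations, $\varepsilon_N\le t_f\delta_N$ directly, without Lemma 2.3 or the limit in (A7).

The two problems have the same mobility cost, so $|J-J_N|\le\varepsilon_N$ at both $p^*$ and $p_N^*$. By optimality,
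$$J(p^*)\le J(p_N^*)\le J_N(p_N^*)+\varepsilon_N\le J_N(p^*)+\varepsilon_N\le J(p^*)+2\varepsilon_N.$$
Therefore $|J_N(p_N^*)-J(p^*)|\le\varepsilon_N$ and $0\le J(p_N^*)-J(p^*)\le2\varepsilon_N$, which proves (8). $\square$
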